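# Counting Linear Extensions from Samples: Near-Tight Bounds for Black-Box Telescopic Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

The telescopic product estimator counts the linear extensions of a partial order by alternately drawing uniform samples and adding ordering constraints. On $n$ elements it takes $O(\epsilon^{-2}n^2\log^2 n)$ samples to reach relative error $\epsilon$. We determine how far this number can be lowered in the black-box setting, where the order is seen only through the samples and added constraints are never withdrawn. For $1/n\le\epsilon\le1$ and success probability $3/4$, the optimal worst-case number of samples is $n^{2/3}\epsilon^{-4/3}$, up to factors polylogarithmic in $n$. If constraints may be withdrawn freely, $n^{1/4}\epsilon^{-1/2}$ samples are still necessary, up to such factors. The bounds concern samples, not running time.

## 1 Introduction

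A *linear extension* of a partially ordered set, or *poset*, is a linear order that agrees with all its constraints. Counting linear extensions is #P-complete, but approximate counting reduces to uniform sampling (Brightwell and Winkler 1991). The reduction adds constraints one at a time and estimates from samples the fraction of linear extensions that survives each addition. The fractions form a telescopic product.

Talvitie et al. (2018) examined this reduction in detail. Their version draws $O(\epsilon^{-2}n^2\log^2n)$ samples, and they speed it up by making the samples cheaper. The samplers have since become faster (Wang 2026), but the number of samples has changed less. Fixing one element at a time gives $O(\epsilon^{-2}n^2)$ samples (Huber 2017). Annealing gives $O(\epsilon^{-2}n\log^2n)$, provided that one can also sample from weighted distributions (Kolmogorov 2018; Harris et al. 2026). We know of no earlier bound that is sublinear in $n$, and of no polynomial lower bound.

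In this work we ask how far the reduction itself can be improved. We keep two of its features: it needs to see the poset only through uniform samples, and it only ever adds constraints. We call any algorithm with these features a *telescopic scheme*. The choice of constraints and the estimator are arbitrary. For $1/n\le\epsilon\le1$ and success probability $3/4$, we show that the best telescopic scheme draws between

$$\Omega\big(n^{2/3}\epsilon^{-4/3}\log^{-7}n\big)\qquad\text{and}\qquad O\big(n^{2/3}\epsilon^{-4/3}\log^{3}n\big)$$

samples in the worst case. Thus fewer samples than elements suffice for constant $\epsilon$, and the usual Monte Carlo rate $\epsilon^{-2}$ is not optimal. The lower bound survives $n^{6/5}$ direct lookups in the poset. It weakens gradually when restarts are allowed, and remains polynomial when constraints can be withdrawn at will.

Some black-box assumption is unavoidable, since an algorithm that reads the whole poset can count without any samples. Our scheme ends by counting the linear extensions of a poset that it has built itself, and we claim no improvement in running time.

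Section 2 defines the model. Section 3 proves the lower bound. Section 4 shows that all rarely violated constraints can be imposed together at a small cost, and Section 5 turns this into a matching scheme.

## 2 Preliminaries

Let $P=(A,\prec)$ be a poset on $n$ elements, $\mathcal L(P)$ its set of linear extensions, and $\ell(P)=|\mathcal L(P)|$. A linear order *satisfies* a pair $(a,b)$ of distinct elements if it puts $a$ before $b$, and otherwise *violates* it. For a set $S$ of pairs, $\mathcal L(P+S)$ consists of the linear extensions of $P$ that satisfy all of $S$, and $\ell(P+S)$ is their number. We write $\ell(S)$ for the number of linear orders on $A$ that satisfy $S$.

An *$\epsilon$-approximation* is an estimate that, with probability at least $3/4$, lies within a factor $1+\epsilon$ of $\ell(P)$. Throughout, $n$ is sufficiently large, logarithms are natural unless marked, implied constants are absolute, and

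$$1/n\le\epsilon\le1,\qquad N=n/\epsilon^2 .$$

### Telescopic Schemes

A *telescopic scheme* is a randomized algorithm that knows $A$ but not $\prec$. It holds a set $S$ of pairs, initially empty, which it may enlarge at any time. It may also request a *sample*: a fresh uniform draw from $\mathcal L(P+S)$, or the symbol $\bot$ if that set is empty. All other computation is free. A *$t$-pass scheme* may in addition reset $S$ to the empty set $t-1$ times.

The sorting-based estimator of Brightwell and Winkler (1991) fits this model, as does the median-pivot version behind Proposition 1 of Talvitie et al. (2018). They inspect the poset only to skip pairs that are already comparable. Treating such a pair like any other gives a unanimous vote and a factor of exactly one, within the same sample bound. Schemes that draw weighted samples, such as the Tootsie Pop algorithm (Banks et al. 2017), lie outside the model.

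### Tools

The *order polytope* of $P$ is

$$\mathcal O(P)=\{u\in[0,1]^A: u_a\le u_b\text{ whenever }a\prec b\}.$$

It splits into $\ell(P)$ congruent simplices of volume $1/n!$ (Stanley 1986). Hence, for a uniform point $U$ of $\mathcal O(P)$, the order of the coordinates is uniform on $\mathcal L(P)$. This order is independent of the set of coordinate values, which is distributed as $n$ independent uniform points of $[0,1]$.

We use three classical results.

**Four functions** (Ahlswede and Daykin 1978; Karlin and Rinott 1980). Let $K,K',K''\subseteq\mathcal O(P)$ be measurable. Suppose that the coordinatewise minimum of any $u\in K$ and $u'\in K'$ lies in $K''$. Since the coordinatewise maximum lies in $\mathcal O(P)$, the four functions theorem gives

$$\Pr(U\in K)\Pr(U\in K')\le\Pr(U\in K'').\tag{1}$$

**Log-concavity** (Prékopa 1973). Marginals of a log-concave function are log-concave. In particular, the volume of the parallel sections of a convex set is a log-concave function of their position.

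**Variance** (Efron and Stein 1981). Let a random set $T$ contain each item $e$ independently with probability $\rho$. If adding $e$ always changes $z(T)$ by at most $\tau_e$, then $\operatorname{Var}z(T)\le\rho\sum_e\tau_e^2$.

## 3 The Lower Bound

The hard instances are stacks of random bipartite posets, or *blocks*, with $d$ elements on each side. Each of the roughly $nd$ random constraints shifts $\log\ell(P)$ by about $d^{-2}$. Together they cause fluctuations of about $\sqrt{n/d^3}$, which equals $\epsilon$ when $d=N^{1/3}$. If a sample disclosed only a few constraints per block, about $d^2$ samples would be needed.

The difficulty is that added constraints can push an element deep into the opposite side, and then a single sample can disclose about $d$ constraints. We show that only a few elements can be pushed at a time, and that moving on to new ones uses up linear extensions.

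### The Base Block

Let $X$ and $Y$ be disjoint sets of size $d$, where $d$ is large, and let $r=\lceil2\log_2d\rceil$. For a graph $G\subseteq X\times Y$, let $B$ be the poset in which $x\prec y$ exactly for the pairs $(x,y)\in(X\times Y)\setminus G$. An *inversion* of a linear order is a pair of $X\times Y$ that it violates. So $\mathcal L(B)$ consists of the orders whose inversions all lie in $G$. We fix $G$ such that

- (G1) $|G|\ge d^2/5$,
- (G2) $G$ contains no complete bipartite graph $K_{r,r}$,
- (G3) $\ell(B)\le4\,(d!)^2$.

To see that $G$ exists, include each pair independently with probability $1/4$. Then (G1) fails with probability $o(1)$, and (G2) with probability at most $d^{2r}4^{-r^2}=o(1)$. Given orders on $X$ and on $Y$, their interleavings with $i$ inversions correspond to distinct integer partitions of $i$, so there are at most $2^i$ of them. Thus $\mathbb E\,\ell(B)\le(d!)^2\sum_i2^i4^{-i}=2(d!)^2$, and (G3) holds with probability at least $1/2$.

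### Few Elements Stray

Let $\Lambda\ge r$, put $L=\lceil33r\Lambda\rceil$, and assume $L\le d$. An element is *displaced* in a linear order if it belongs to $Y$ and is among the first $d-L$ elements, or belongs to $X$ and is among the last $d-L$. Let $Q$ be any poset extending $B$. An element is a *stray* of $Q$ if a uniform linear extension of $Q$ displaces it with probability at least $e^{-\Lambda}$. We show that $Y$ has fewer than $r$ strays.

Let $U$ be uniform on $\mathcal O(Q)$ and let $\theta=1/2-L/(4d)$. For $Z\subseteq Y$, let $K_Z$ be the set of points $u\in\mathcal O(Q)$ such that

- $u_y\le\theta$ for all $y\in Z$, and
- at most $r|Z|$ elements $y\in Y$ have $u_y\le1/2$.

**One Stray.** Consider the event that exactly $d$ coordinates of $U$ are at most $1/2$, and at most $L$ of these exceed $\theta$. The first condition has probability at least $1/(2d+1)$. Given the first, the second has probability at least $1/2$ by Markov's inequality, as the expected count is $L/2$.

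On this event every displaced $y\in Y$ has $U_y\le\theta$. Moreover, the number of $Y$-coordinates at most $1/2$ equals the number of $X$-coordinates above $1/2$. These two groups span a complete bipartite subgraph of $G$, so their common size is less than $r$. The event is independent of the order of the coordinates. Therefore every stray $y$ satisfies

$$\Pr(U\in K_{\{y\}})\ge e^{-\Lambda}/(4d+2)\ge e^{-2\Lambda}.$$

**Many Strays.** If $y\notin Z$, the minimum of a point of $K_Z$ and a point of $K_{\{y\}}$ lies in $K_{Z\cup\{y\}}$. So if $Z$ consists of $r$ strays, repeated use of (1) gives $\Pr(U\in K_Z)\ge e^{-2r\Lambda}$.

By (G2), a point of $K_Z$ has fewer than $r$ of its $X$-coordinates above $\theta$. It thus has at most $r+r^2\le L/4$ coordinates in $(\theta,1/2]$. The number of coordinates of $U$ in this interval is binomial with mean $L/2$. The Chernoff bound gives $\Pr(U\in K_Z)\le e^{-L/16}<e^{-2r\Lambda}$, a contradiction. Reversing the order gives the same conclusion for $X$.

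**Proposition 1.** *Let $\Lambda\ge r$ and $L=\lceil33r\Lambda\rceil\le d$. Every poset extending $B$ has fewer than $2r$ strays.*

We also note a deterministic consequence of (G2). In a linear extension of $B$, every inversion involves one of the first $r$ elements of $Y$ or one of the last $r$ elements of $X$. If neither end of an inversion is displaced, both lie in the middle $2L$ positions. Hence

$$\text{at most }4rL\text{ inversions have no displaced end.}\tag{2}$$

### The Hard Instances

Let $1\le t\le N^{1/4}/\log^4n$ be the number of passes. For a small constant $c_0>0$, set

$$d=\Big\lfloor c_0\Big(\frac{N}{t\log^4n}\Big)^{1/3}\Big\rfloor,\quad \Delta=400\,tr\log(2d),\quad\Lambda=\Delta+3\log(2d),\quad W=4rL+1 .$$

Then $\lfloor c_0N^{1/4}\rfloor\le d\le n/2$. Both $L=O(t\log^3n)$ and $rt$ are $o(d)$. Also $W=O(t\log^4n)$, with a constant independent of $c_0$.

Stack $g=\lfloor n/(2d)\rfloor$ copies of $B$, each entirely below the next, and put any leftover elements in a chain on top. Give each pair of $G$ in each block an independent *hidden bit* that equals 1 with probability $p=1/(2W)$. The random poset $P$ is obtained by adding the pairs whose bit is 1.

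Changing a bit from 0 to 1 removes from its block the $((d-1)!)^2$ linear extensions whose only inversion is that pair. By (G3),

$$\text{changing a bit from 0 to 1 lowers }\log\ell(P)\text{ by at least }1/(4d^2).\tag{3}$$

### Simulation by Probing

Consider a $t$-pass scheme that draws at most $m\le d^2/(200W)$ samples. Allow it also $n^{6/5}$ *lookups*, each asking whether $a\prec b$ in $P$. We answer its requests with a simulator that reads, or *probes*, few hidden bits. A lookup takes at most one probe.

If $S$ contradicts the known order between the blocks and the top elements, a sample is $\bot$. Otherwise $\mathcal L(P+S)$ is a product over the blocks, which we treat separately. For a given block, let $Q$ denote $B$ together with the pairs of $S$ inside the block and the pairs so far probed and found to be 1. To produce a sample, the simulator proceeds as follows.

1. If $\ell(Q)=0$, return $\bot$.
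2. If the current pass has no epoch yet, or if $\ell(Q)<e^{-\Delta}\ell(Q_0)$, begin a new *epoch*: set $Q_0=Q$, probe every pair of $G$ that contains a stray of $Q_0$, and go to step 1.
3. Draw $\sigma$ uniformly from $\mathcal L(Q)$ and probe its unprobed inversions. If all these bits are 0, return $\sigma$. Otherwise go to step 1.

For any fixed hidden bits, each $\sigma$ is uniform on a superset of the desired set, and it is accepted exactly when it lies in that set. Each rejection adds a constraint to $Q$, so the procedure terminates. The simulation is therefore exact.

**Probes in Step 2.** Within a pass, $\mathcal L(Q)$ only shrinks, and initially $\ell(Q)\le(2d)!$. So a pass has at most $1+2d\log(2d)/\Delta$ epochs. By Proposition 1, each costs at most $2rd$ probes. The total for one block over all passes is at most $2rdt+d^2/100\le d^2/50$.

**Probes in Step 3.** Here $\mathcal L(Q)$ is a subset of $\mathcal L(Q_0)$ of relative size at least $e^{-\Delta}$. The probability that $\sigma$ displaces some element that is not a stray of $Q_0$ is thus at most $2d\,e^{\Delta-\Lambda}<d^{-2}$. Unprobed pairs contain no stray. By (2), the expected number of unprobed inversions is at most $4rL+1=W$.

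Given everything the simulator has seen, the unprobed bits are independent and equal 1 with probability $p$. So $\sigma$ is rejected with conditional probability at most $pW=1/2$. Step 3 therefore costs at most $2W$ expected probes per sample and block.

### What Remains Unknown

Since $gd^2\ge nd/4=\Omega(n^{5/4})$, the expected total number of probes is at most

$$gd^2/50+2Wmg+n^{6/5}\le gd^2/25 .$$

There are at least $gd^2/5$ hidden bits. By Markov's inequality, with probability at least $3/4$ the number of bits left unprobed is $M\ge gd^2/25\ge nd/100$.

Condition on any such run, which fixes the output. The output is accurate only if $\log\ell(P)$ falls in a certain interval of length at most $2\epsilon$. We finish with the chain argument for the Littlewood–Offord problem (Erdős 1945). Generate the unprobed bits by ordering them uniformly at random and setting the first $J$ to 1, where $J$ is an independent $\mathrm{Bin}(M,p)$ variable. For each ordering, (3) shows that at most $8\epsilon d^2+1$ values of $J$ hit the interval. Each value has probability $O(1/\sqrt{Mp})$. The conditional probability of an accurate output is thus

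$$O\Big(\sqrt{d^3W/N}+\sqrt{W/(nd)}\Big)=O(c_0^{3/2})+o(1).$$

This is below $1/4$ when $c_0$ is small enough. The scheme then succeeds with probability at most $1/2$ on the random poset, and hence also on some fixed poset. So a correct scheme must draw more than

$$d^2/(200W)=\Omega\big(N^{2/3}(t\log^4n)^{-5/3}\big)$$

samples.

Finally, take $t=\lfloor N^{1/4}/\log^4n\rfloor$. The bound is then $\Omega(N^{1/4})$, which exceeds $t$. An algorithm that draws at most $t$ samples under arbitrary constraint sets is a $t$-pass scheme, so it cannot be correct. We have proved the following.

**Proposition 2.** *Let $1/n\le\epsilon\le1$ and $1\le t\le N^{1/4}/\log^4n$. Every $t$-pass scheme that gives an $\epsilon$-approximation for all posets on $n$ elements draws*

$$\Omega\big(n^{2/3}\epsilon^{-4/3}\,t^{-5/3}\log^{-7}n\big)$$

*samples in the worst case. With an unlimited number of passes, $\Omega(n^{1/4}\epsilon^{-1/2}\log^{-4}n)$ samples are necessary. Both bounds hold even if the scheme may also make $n^{6/5}$ lookups in $P$.*

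## 4 Rarely Violated Constraints

Our scheme will begin by collecting the pairs on which a batch of samples agrees. Each such pair is violated with some small probability $\tau$, but there may be about $n^2$ of them, too many for a union bound. We show that imposing all of them lowers $\log\ell(P)$ by only $O(n\sqrt\tau\log^2n)$. In this section $n^{-2}\le\tau\le n^{-1/2}$.

### Containers

We adapt the container method of Kleitman and Winston (1982) to real variables. The idea that a few revealed values yield bounds settling many comparisons also appears in the exact algorithm of Tandon (2026).

Let $C$ be a set of pairs with real offsets $c_e$ and weights $w_e\ge0$. A vector $u$ *exceeds* $e=(a,b)$ if $u_a>u_b+c_e$. Suppose that a random vector $U$ exceeds each pair of $C$ with probability at most $2\tau$. We seek a small family of low-weight subsets of $C$, one of which usually contains all exceeded pairs. Put

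$$\beta=\frac1{16\log n},\qquad k=\frac{\log n}{\sqrt\tau},\qquad h=nk\tau=n\sqrt\tau\log n .$$

Note that $h\ge1$, that $\beta/n<1/k\le\beta$, and that $k\tau=o(\beta)$.

Call $b$ the *head* of $(a,b)$. The *share* $p_{ab}$ of a pair is its weight divided by the total weight of the pairs with the same head, or 0 if that total is 0. A pair is *heavy* if its share is above $1/k$, *tiny* if it is below $\beta/n$, and *ordinary* otherwise. There are at most $nk$ heavy pairs. An element $b$ is *bad* if the pairs with head $b$ that $U$ exceeds have total share above $1/k$. By Markov's inequality, this has probability at most $2k\tau$.

**Revealing Coordinates.** For each $j\ge1$ and $b\in A$, let $\Gamma_{j,b}$ contain each ordinary pair $(a,b)$ with probability $kp_{ab}$. These choices are independent of each other and of $U$.

We maintain upper bounds $v_a\ge U_a$, initially infinite. A pair $(a,b)$ is *unsettled* if $v_a>U_b+c_{ab}$, so every exceeded pair is unsettled. A pair is *useful* if it is ordinary, unsettled, and not exceeded. An element $b$ is *active* if it is not bad and the useful pairs with head $b$ have total share above $\beta$.

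While some element is active, we perform steps $j=1,2,\ldots$. Step $j$ chooses an active $b$ uniformly at random. For each $(a,b)\in\Gamma_{j,b}$ that is not exceeded, it replaces $v_a$ by $\min\{v_a,U_b+c_{ab}\}$. This preserves $v_a\ge U_a$.

**The Number of Steps.** Fix $U$. Let $A'$ be the current set of active elements, and let $M_a$ be the total share of the useful pairs $(a,b)$ with $b\in A'$. Then $\sum_aM_a\ge\beta|A'|$. Each $M_a$ is nonincreasing in time, is at most $n$, and is either zero or at least $\beta/n$. Say that a step *halves* $a$ if $M_a$ is positive and falls to at most half its value. This happens at most $1+\log_2(n^2/\beta)$ times for each $a$.

Suppose $M_a>0$, and give each pair counted in $M_a$ the key $U_b+c_{ab}$. Let $\theta_a$ be the least number such that the pairs with key at most $\theta_a$ have total share at least $M_a/2$. The next step uses one of these pairs with probability at least $kM_a/(2|A'|)$. If it does, only pairs with key below $\theta_a$ remain unsettled, and $a$ is halved.

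Summing over $a$, each step halves at least $k\beta/2$ elements in conditional expectation. The expected number of steps is therefore $O(n\log n/(k\beta))=O(h)$.

**The Container.** When the process stops, let $D$ consist of

1. all tiny pairs;
2. all exceeded heavy pairs, and all pairs with a bad head;
3. for each $b$ that is not bad, the longest prefix of total share at most $2\beta$ in the list of ordinary pairs $(a,b)$, sorted by decreasing $v_a-c_{ab}$ with a fixed rule for ties.

In item 3, the unsettled pairs are those with $v_a-c_{ab}>U_b$, so they form a prefix. Since $b$ is neither active nor bad, their total share is at most $\beta+1/k\le2\beta$. Hence $D$ contains every exceeded pair. Items 1 and 3 together weigh at most $3\beta w(C)$. The expected weight of item 2 is at most $(2\tau+2k\tau)w(C)=o(\beta)w(C)$.

**Counting Containers.** The *record* of a run lists the bad elements, the exceeded heavy pairs, and, for each step $j$, the chosen element $b$ and the exceeded pairs in $\Gamma_{j,b}$. A chosen element is not bad, so each step contributes at most two entries in expectation. The expected length of the record is thus $O(h)$.

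By Markov's inequality, for some constant $c$ the following holds with probability at least $3/4$: the record has length at most $ch$, and $w(D)\le4\beta w(C)$. Fix the sets $\Gamma_{j,b}$ so that this probability remains at least $3/4$. Let $\mathcal F$ be the family of sets $D$ produced by such runs.

There are $n^{O(h)}$ records of length at most $ch$. Given the record, each $v_a$ is the minimum of a known list of terms $U_b+c_{ab}$, in which $b$ is a chosen element. So $D$ is determined by the signs of the expressions

$$(U_{b'}+c_{ab'}-c_{ab})-(U_{b''}+c_{a'b''}-c_{a'b}),$$

where $b'$ and $b''$ are chosen elements. These are at most $n^5$ affine functions of at most $ch$ variables. By the standard bound on the faces of a hyperplane arrangement, they have at most $(2n^5+1)^{ch}$ sign patterns. Hence $|\mathcal F|\le n^{O(h)}$, which gives the following.

**Proposition 3.** *Let $n^{-2}\le\tau\le n^{-1/2}$, and let $U$ exceed each pair of $C$ with probability at most $2\tau$. There is a family $\mathcal F$ of $\exp(O(n\sqrt\tau\log^2n))$ subsets of $C$, each of weight at most $w(C)/(4\log n)$, such that with probability at least $3/4$ some member contains all pairs that $U$ exceeds.*

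### From Containers to Volume

Now suppose that a uniform linear extension of $P$ violates each pair of $C$ with probability at most $\tau$, and that $\ell(P+C)>0$. We cover half of $\mathcal O(P)$ by few polytopes, none of larger volume than $\mathcal O(P+C)$.

Let $U$ be uniform on $\mathcal O(P)$. For $e=(a,b)\in C$, the function $\varphi_e(z)=\Pr(U_a-U_b>z)$ is continuous and log-concave, and $\varphi_e(0)\le\tau$. Choose $z_e>0$ with $\varphi_e(-z_e)=2\tau$, and let $J=\lceil2\log_2n\rceil$. Log-concavity gives

$$\varphi_e(Jz_e)\le\varphi_e(0)^{J+1}/\varphi_e(-z_e)^J\le\tau/n^2 .\tag{4}$$

For $s\in\mathbb R^C$, define

$$K(s)=\{u\in\mathcal O(P):u_a-u_b\le s_e\text{ for all }e=(a,b)\in C\}.$$

The function $F(s)=\log\operatorname{vol}K(s)$ is concave and nondecreasing. It is finite near $0$ because $\ell(P+C)>0$. So it has a supergradient $f\ge0$ at $0$, meaning that $F(s)\le F(0)+f\cdot s$ for all $s$.

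Apply Proposition 3 with offsets $c_e=-z_e$ and weights $w_e=f_ez_e$. For $D\in\mathcal F$, let $s^D_e=Jz_e$ if $e\in D$, and $s^D_e=-z_e$ otherwise. As $J+1\le4\log n$,

$$f\cdot s^D=(J+1)w(D)-w(C)\le0 .$$

Thus $\operatorname{vol}K(s^D)\le\operatorname{vol}K(0)$. By Proposition 3 and (4), $U$ lies in some $K(s^D)$ with probability at least $3/4-\tau\ge1/2$. It follows that $\ell(P)\le2|\mathcal F|\,\ell(P+C)$.

**Proposition 4.** *Let $n^{-2}\le\tau\le n^{-1/2}$. Suppose that $\ell(P+C)>0$ and that a uniform linear extension of $P$ violates each pair of $C$ with probability at most $\tau$. Then*

$$\log\frac{\ell(P)}{\ell(P+C)}=O\big(n\sqrt\tau\log^2n\big).$$

## 5 A Matching Scheme

Suppose we know a number $q\ge1$ and a set $C_0$ of pairs that contains all constraints of $P$ and has $\ell(C_0)\ge\exp(-q)\ell(P)$. Zero–one estimates would bridge this gap with about $q^2/\epsilon^2$ samples. Annealing is nearly linear in $q$, because the variance at each temperature is paid for by a drop in mean energy (Štefankovič, Vempala, and Vigoda 2009; Kolmogorov 2018). However, it needs weighted samples.

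We obtain the same effect with nested hard constraints. Following Edwards and Sokal (1988), we represent a weight by a random set of constraints. Committing to one such set introduces additional variance, which we pay for by discarding candidate pairs that a fresh sample violates.

### The Estimator

Let $\eta=\gamma\epsilon^2/q$ for a small constant $\gamma\le1/8$, and let $\lambda_j=\eta(1+\eta)^j/n^2$. Let $R$ be the least integer with $\sum_{j<R}\lambda_j\ge3\log n$, so that $R=O(\eta^{-1}\log n)$. Start with $S=\emptyset$ and $C=C_0$, and perform the following round for $j=0,\ldots,R-1$.

1. Draw a sample, and delete from $C$ the pairs it violates.
2. Draw a sample $\sigma$ and set $\bar\mu_j=\exp(-\lambda_jV(\sigma))$, where $V(\sigma)$ is the number of pairs of $C$ that $\sigma$ violates.
3. Form a set $T$ by including each pair of $C$ independently with probability $1-\exp(-\lambda_j)$, and draw a sample. Repeat both until the sample satisfies $T$. Then move $T$ from $C$ to $S$.

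The output is $\ell(S)/\prod_j\bar\mu_j$. Since $S$ is known, $\ell(S)$ can be computed without samples, for example by dynamic programming (Kangas et al. 2016).

A constraint of $P$ is never deleted in step 1, so it fails to enter $S$ with probability at most $n^{-3}$. Thus, with probability at least $1-1/n$, we end with

$$\ell(S)=\ell(P+S)=\ell(P)\prod_{j<R}\mu_j ,\tag{5}$$

where $\mu_j\le1$ is the factor by which round $j$ multiplies $\ell(P+S)$. As $S\subseteq C_0$, we always have $\sum_j\log(1/\mu_j)\le q$.

### One Round

Write $\mathbb E_j$ for expectation given the history before round $j$, and put $\lambda=\lambda_j$. At the start of the round, let $\pi$ be the uniform distribution on $\mathcal L(P+S)$, and let $\tau_e$ be the probability that $\pi$ violates $e$. Define

$$\Phi_j=\sum_{e\in C}\tau_e,\qquad\Psi=\sum_{e\in C}\tau_e^2,\qquad D_j=\Phi_j-\mathbb E_j\Phi_{j+1}.$$

Assume $\lambda\Phi_j\le1/2$. We bound both errors of the round by the drift $D_j$.

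Step 1 deletes $e$ with probability $\tau_e$. So the remaining sum $\Phi^-=\mathbb E_\pi V$ satisfies $\Phi^-\le\Phi_j$ and $\mathbb E_j\Phi^-=\Phi_j-\Psi$.

Now condition also on step 1. Let $z(T)$ be the probability that $\pi$ satisfies $T$. Its mean over a proposed set $T$ is

$$\bar z=\mathbb E_\pi\exp(-\lambda V)\ge\exp(-\lambda\Phi_j)\ge1/2 .$$

Define the relative errors $\zeta_j=\bar\mu_j/\bar z-1$ and $\xi_j=\mu_j/\bar z-1$.

**The Error in Step 2.** The sample accepted in step 3 has distribution $\pi'=\exp(-\lambda V)\pi/\bar z$. Given the accepted $T$, this sample is uniform on the new set $\mathcal L(P+S)$, and it violates no pair of $T$. The mean of $\Phi_{j+1}$ is therefore $\Phi'=\mathbb E_{\pi'}V$. The function $x\mapsto\exp(-\lambda x)$ is decreasing and $\lambda$-Lipschitz for $x\ge0$, so

$$\Phi^--\Phi'=-\frac{\operatorname{Cov}_\pi(V,\exp(-\lambda V))}{\bar z}\ge\frac{\operatorname{Var}_\pi\exp(-\lambda V)}{\lambda\bar z}.$$

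Averaging over step 1 gives $D_j=\Psi+\mathbb E_j(\Phi^--\Phi')\ge\Psi$, and

$$\mathbb E_j\zeta_j=0,\qquad\mathbb E_j\zeta_j^2\le2\lambda D_j .\tag{6}$$

**The Error in Step 3.** Adding $e$ to $T$ changes $z(T)$ by at most $\tau_e$. For a proposed set we thus have $\operatorname{Var}z(T)\le\lambda\Psi$. The accepted set has density $z(T)/\bar z\le2$ relative to the proposal. Given step 1, the mean of $\xi_j$ is therefore $\operatorname{Var}z(T)/\bar z^2$, and the mean of $\xi_j^2$ is at most twice that. Hence

$$0\le\mathbb E_j\xi_j\le4\lambda D_j,\qquad\mathbb E_j\xi_j^2\le8\lambda D_j .\tag{7}$$

**Progress.** Since $\mathbb E_{\pi'}\exp(\lambda V)=1/\bar z$, Jensen's inequality gives $\lambda\Phi'\le\log(1/\bar z)$. Also $\log(1/\bar z)=\log(1/\mu_j)+\log(1+\xi_j)\le\log(1/\mu_j)+\xi_j$. With (7), this yields

$$\lambda\,\mathbb E_j\Phi_{j+1}\le\mathbb E_j\log(1/\mu_j)+4\lambda D_j .\tag{8}$$

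### All Rounds

Let $\kappa$ be the first $j<R$ with $\lambda_j\Phi_j>1/2$, or $R$ if there is none. For $j<\kappa$, inequality (8) and $\eta\le1/8$ give

$$\mathbb E_j[\lambda_{j+1}\Phi_{j+1}]-\lambda_j\Phi_j=-\lambda_jD_j+\eta\lambda_j\mathbb E_j\Phi_{j+1}\le-\tfrac12\lambda_jD_j+\eta\,\mathbb E_j\log(1/\mu_j).$$

Sum over $j<\kappa$ and use $\lambda_0\Phi_0\le\eta$ to get

$$\mathbb E[\lambda_\kappa\Phi_\kappa]+\tfrac12\,\mathbb E\sum_{j<\kappa}\lambda_jD_j\le\eta+\eta q\le2\gamma\epsilon^2 .$$

Both terms on the left are nonnegative. The first gives $\Pr(\kappa<R)\le4\gamma$. The second, together with (6), (7), and the orthogonality of martingale differences, gives

$$\mathbb E\sum_{j<\kappa}(\zeta_j^2+\xi_j^2)=O(\gamma\epsilon^2),\qquad \mathbb E\Big|\sum_{j<\kappa}\zeta_j\Big|+\mathbb E\Big|\sum_{j<\kappa}\xi_j\Big|=O(\sqrt\gamma\,\epsilon).$$

So with probability $1-O(\sqrt\gamma)$ we have $\kappa=R$, and each of these three sums is at most $\epsilon/8$ in absolute value. In that case all $|\zeta_j|$ and $|\xi_j|$ are at most $1/2$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,

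$$\Big|\sum_{j<R}\log\frac{\mu_j}{\bar\mu_j}\Big|=\Big|\sum_{j<R}\log\frac{1+\xi_j}{1+\zeta_j}\Big|\le\frac{3\epsilon}8<\log(1+\epsilon).$$

If (5) also holds, the output is within a factor $1+\epsilon$ of $\ell(P)$.

Each round before $\kappa$ draws at most four samples in expectation. Aborting after $200R$ samples therefore adds at most $1/50$ to the failure probability. For small enough $\gamma$, the estimator succeeds with probability at least $9/10$ and draws $O(\epsilon^{-2}q\log n)$ samples.

### Choosing the Candidates

It remains to find $C_0$. Let $\tau=N^{-2/3}$, which lies between $n^{-2}$ and $n^{-2/3}$. Before adding any constraint, draw $\lceil3\tau^{-1}\log n\rceil$ samples, and let $C_0$ be the set of pairs that all of them satisfy. Then $C_0$ contains every constraint of $P$, and $\ell(P+C_0)=\ell(C_0)>0$.

A pair that is violated with probability above $\tau$ enters $C_0$ with probability at most $n^{-3}$. So with probability at least $1-1/n$, Proposition 4 applies, and we may take $q=c_1nN^{-1/3}\log^2n$ for an absolute constant $c_1\ge1$. The total number of samples is

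$$O\big(N^{2/3}\log n+\epsilon^{-2}q\log n\big)=O\big(N^{2/3}\log^3n\big).$$

**Proposition 5.** *For $1/n\le\epsilon\le1$, there is a one-pass telescopic scheme that gives an $\epsilon$-approximation for every poset on $n$ elements, using $O(n^{2/3}\epsilon^{-4/3}\log^3n)$ samples and no lookups.*

## 6 Conclusions

Propositions 2 and 5 determine the sample complexity of one-pass black-box telescopic schemes for $1/n\le\epsilon\le1$. It is $n^{2/3}\epsilon^{-4/3}$ up to polylogarithmic factors, and polylogarithmically many restarts do not change these exponents. For constant $\epsilon$, the sample bound in the reduction studied by Talvitie et al. (2018) can thus be improved by a factor of about $n^{4/3}$, and within this model by no more.

Two questions remain open. First, when constraints can be withdrawn freely, our bounds place the exponent of $n$ between $1/4$ and $2/3$. Second, our scheme stops at a poset that is known but need not be easy to count. It would be useful to know whether the estimator of Section 5 can be steered toward a poset that decomposes, so that the saving in samples becomes a saving in time.
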